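# Sublinear Width Forces Stability and Low Rank in Set Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSets encodes each of the $N$ elements of a set as a vector in $\mathbb R^L$, adds these vectors, and decodes the sum. For $D$-dimensional features, width $L=\Theta(ND)$ is now known to be necessary and sufficient for representing all continuous set functions. This says little about the width needed by a given function, or about its decoder, because a continuous encoder can store unlimited information in the low-order digits of the sum. We prove that these digits are of little use when $L\ll N$: for every continuous encoder, two sets with nearby embeddings acquire identical embeddings after a few of their elements are edited. Two results follow. (a) Suppose that a function changes by at most $1/N$ when one element is replaced. Then any decoder for it can be exchanged for one that is 2-Lipschitz in a norm determined by the encoder. The additional error is $2L/N$, which is optimal up to a factor of four. (b) For every pairwise or $k$-ary pooling function and every $L\le(1-\gamma)N$, the best uniform error of DeepSets equals the error of the best $L$-dimensional linear approximation of the kernel, up to a factor depending only on $k$ and $\gamma$. This fails at $L=N$. We extend the results to equivariant layers and to networks with several pooling layers.

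## 1 Introduction

Point clouds, particle jets and graph neighborhoods have no preferred ordering, and networks that process them are built to ignore the order of their input. The basic design is DeepSets (Zaheer et al., 2017). On a set $X=\{x^{(1)},\dots,x^{(N)}\}$ with elements in a feature space $\mathcal X$, it computes
$$\rho\Big(\sum_{i=1}^N\phi(x^{(i)})\Big),\qquad \phi:\mathcal X\to\mathbb R^L,\quad \rho:\mathbb R^L\to\mathbb R. \tag{1}$$
The decoder $\rho$ sees only $L$ numbers, so the width $L$ limits what the network can express.

The worst case is understood up to a constant factor. For scalar features, width $N$ is necessary and sufficient (Wagstaff et al., 2019; 2022). For $\mathcal X\subseteq\mathbb R^D$, Wang et al. (2024) represent every continuous set function with width polynomial in $N$ and $D$. The best bounds we know of are $D(N-1)\le L$ (Syed et al., 2026) and $L\le 2ND+O(1)$ (Dym & Gortler, 2024; Amir et al., 2023).

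A learning task, however, involves one function, and the width is often far smaller than the set size. Much less is known in this situation. Zweig & Bruna (2022) compared DeepSets with pairwise pooling (Santoro et al., 2017). They bounded the width from below by the rank of a coefficient matrix, assuming complex analytic activations, and conjectured that the assumption could be dropped. The theorem of Wang et al. shows that their exponential bound does not survive this change. It does so with a decoder that inverts power sums, and Wang et al. leave the complexity of the decoder open. Two questions remain: *what width does a given function need when all continuous activations are allowed, and when can an ill-conditioned decoder reduce that width?*

**Table 1.** Results on the width of DeepSets.

| Work | Target | Networks | Conclusion |
|---|---|---|---|
| Wagstaff et al. (2022) | worst case, $D=1$ | continuous | $L\ge N$ |
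| Syed et al. (2026) | worst case | continuous | $L\ge D(N-1)$ |
| Wang et al. (2024); Amir et al. (2023) | all continuous functions | continuous | $L\le\mathrm{poly}(N,D)$; $L\le 2ND+1$ |
| Zweig & Bruna (2022) | one pairwise function | complex analytic | exponential lower bound |
| This work | each stable function | continuous $\phi$, any $\rho$ | a Lipschitz decoder costs error $2L/N$ |
| This work | each $k$-ary pooling | continuous $\phi$, any $\rho$ | optimal error up to a constant, for $L\le(1-\gamma)N$ |

**Our Contribution.** We answer both questions for widths below $N$, assuming only that the encoder is continuous.

- *Decoders can be made Lipschitz.* Call a function stable if one element influences it by at most $1/N$. Any network approximating such a function can keep its encoder and switch to a 2-Lipschitz decoder, at additional error $2L/N$.
- *Rank determines the error.* For every pairwise or higher-order pooling function, no nonlinear encoding improves on linear approximation of the kernel by more than a constant factor. In the uniform norm, the rank principle of Zweig & Bruna therefore holds for all continuous activations and all kernels, until the width reaches $N$.

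For bounded $D$, the second result and the known upper bound determine the width of every such function, up to constant factors in width and accuracy.

**Practical Implications.** For stable functions, lower bounds from communication complexity and from statistical estimation become lower bounds on width, up to order $N$, with no assumption on precision or weights. A narrow encoder that works at one set size also works at all other sizes, provided that the target has small sampling bias. For the Gaussian kernel on large sets, random Fourier features have optimal width among all DeepSets, up to logarithmic factors.

## 2 Preliminaries

### 2.1 Notations and Problem Setup

Throughout, $\mathcal X$ is a compact path-connected metric space, such as $[0,1]^D$, with a fixed base point $x_0$. Sets may contain repeated elements. We write them as tuples $X\in\mathcal X^N$, and all functions of $X$ are permutation-invariant unless stated otherwise. The empirical measure of $X$ is $\mu_X$. The *edit distance* $d_H(X,X')$ is the least number of elements that must be replaced to turn $X$ into $X'$.

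An *encoder* is a continuous map $\phi:\mathcal X\to\mathbb R^L$ with $L\ge1$. For a set $X$ of any size, put $\Phi(X)=\sum_i\phi(x^{(i)})$ and $\bar\Phi(X)=\Phi(X)/|X|$. Two sets of equal size *collide* if $\Phi(X)=\Phi(Y)$. A *decoder* is an arbitrary function of $\Phi(X)$.

**Definition 2.1 (Optimal Error).** For bounded $f:\mathcal X^N\to\mathbb R$, let
$$\operatorname{osc}_\phi(f)=\sup\{|f(X)-f(Y)|:\Phi(X)=\Phi(Y)\},\qquad E_{N,L}(f)=\tfrac12\inf_\phi\operatorname{osc}_\phi(f).$$

The best decoder returns the midpoint of the range of $f$ on each fiber of $\Phi$. Hence $E_{N,L}(f)$ is the infimum of the uniform errors of the networks (1). For continuous $f$, requiring continuous decoders does not change it (Remark C.1).

**Definition 2.2 (Stability).** A function $f:\mathcal X^N\to\mathbb R$ is *stable* if $|f(X)-f(X')|\le d_H(X,X')/N$ for all $X,X'$.

Up to scaling, this includes every Wasserstein-Lipschitz function of $\mu_X$ and every function of the following kind.

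**Definition 2.3 ($k$-ary Pooling).** For a continuous symmetric kernel $K:\mathcal X^k\to\mathbb R$, let
$$f_K(X)=N^{-k}\sum_{i_1,\dots,i_k=1}^N K(x^{(i_1)},\dots,x^{(i_k)}).$$

For $k=2$, this is the pooled feature of a Relational Network. In general it is Janossy pooling (Murphy et al., 2019) with repeated indices allowed.

**Definition 2.4 (Linear Width).** Let $S_\phi$ be the span of the functions $1,\phi_1,\dots,\phi_L$. Using the uniform norm on $\mathcal X$, put
$$d_\phi(K)=\sup_{y\in\mathcal X^{k-1}}\operatorname{dist}\big(K(\cdot,y),S_\phi\big),\qquad a_L(K)=\inf_\phi d_\phi(K).$$

This is the Kolmogorov width of the slices of $K$, modulo constants. It does not depend on $N$. For $k=2$, it lies between the uniform distances from $K$ to the kernels of rank $L+1$ and to those of rank $L$.

### 2.2 The Latent Norm

Rescaling the encoder changes the Euclidean Lipschitz constant of the decoder. We therefore measure latent distances in units of one edit.

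**Definition 2.5 (Latent Norm).** Let $A_\phi=\{\phi(x)-\phi(y):x,y\in\mathcal X\}$ and $V_\phi=\operatorname{span}A_\phi$. The *latent norm* $\|\cdot\|_\phi$ is the norm on $V_\phi$ whose unit ball is the convex hull of $A_\phi$.

All mean embeddings lie within distance one of $\phi(x_0)$ in the affine space $\phi(x_0)+V_\phi$. By John's theorem, $V_\phi$ has a Euclidean norm $|\cdot|$ with
$$\|v\|_\phi\le|v|\le\sqrt L\,\|v\|_\phi. \tag{2}$$
So a decoder that is 2-Lipschitz in the latent norm is also 2-Lipschitz in Euclidean coordinates in which the features have diameter at most $\sqrt L$.

### 2.3 The Obstacle of Unlimited Precision

Let $\mathcal X=[0,1]$, let $N$ be even, and take
$$K_M(x,y)=\max\{0,\,1-M|x-y|\}. \tag{3}$$
Suppose that two parties each hold $N/2$ copies of a point of $\{0,1/M,\dots,1\}$. Estimating $f_{K_M}$ on the union decides whether their points agree, which deterministically takes about $\log_2M$ bits. Nevertheless, the encoder $(x,x^2,\dots,x^N)$ represents $f_{K_M}$ exactly for every $M$, because $N$ power sums determine the set.

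Counting bits therefore gives no lower bound on width by itself. It produces sets whose embeddings are close, and an unrestricted decoder can tell these apart. A lower bound requires an exact collision.

## 3 Main Results

Our first theorem turns every near collision into an exact one.

**Theorem 3.1 (The main result).** Let $\phi:\mathcal X\to\mathbb R^L$ be any encoder.

1. For all $X,Y\in\mathcal X^N$, there are $X',Y'\in\mathcal X^N$ with $\Phi(X')=\Phi(Y')$ and
$$d_H(X,X'),\ d_H(Y,Y')\ \le\ \|\Phi(X)-\Phi(Y)\|_\phi+2L.$$
2. Let $f$ be stable, and suppose that $|f-\rho\circ\Phi|\le\varepsilon$ on $\mathcal X^N$ for some decoder $\rho$. Then there is a function $\tilde\rho$ on $\phi(x_0)+V_\phi$, 2-Lipschitz in the latent norm, such that
$$|f(X)-\tilde\rho(\bar\Phi(X))|\le\varepsilon+\frac{2L}N\qquad\text{for all }X\in\mathcal X^N.$$

One edit moves $\Phi$ by at most one unit, so any collision requires at least $\|\Phi(X)-\Phi(Y)\|_\phi$ edits in total. Part 1 shows that this bound is attained up to a factor of two and an additive $4L$. Neither the feature dimension nor the modulus of continuity of $\phi$ appears.

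**Corollary 3.2.** In the setting of Theorem 3.1(2), put $\eta=\varepsilon+2L/N$.

- **(Precision.)** Let $\delta>0$, and split $X$ into any number of parts of known sizes. A message of $\lceil L\log_2(1+4/\delta)\rceil$ bits from each part determines $f(X)$ within $\eta+\delta$.
- **(Subsampling.)** If $S$ consists of $n$ independent uniform draws from $X$, then $\mathbb E|f(X)-\tilde\rho(\bar\Phi(S))|\le\eta+\sqrt{2L/n}$.
- **(Set size.)** Let $F$ be a function of finitely supported probability measures, with $|F(\mu)-\mathbb E_{X\sim\mu^{\otimes N}}f(X)|\le\beta$ for all $\mu$. Then for sets $Z$ of every size,
$$|F(\mu_Z)-\tilde\rho(\bar\Phi(Z))|\le\eta+\beta+\sqrt{2L/N}.$$

For pooling functions, the loss becomes multiplicative. The next theorem is therefore informative even when the error is far below $1/N$.

**Theorem 3.3 (Optimal Error of Pooling Functions).** For every $k\ge1$ and $\gamma\in(0,1)$, there is $c(k,\gamma)>0$ such that the following holds. If $N\ge k/\gamma$ and $L\le(1-\gamma)N$, then every continuous symmetric kernel $K$ of order $k$, on any $\mathcal X$, satisfies
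$$c(k,\gamma)\,a_L(K)\ \le\ E_{N,L}(f_K)\ \le\ k\,a_L(K).$$
The upper bound holds for all $N$ and $L$.

Let $L^*(\varepsilon)$ be the least $L$ with $E_{N,L}(f_K)\le\varepsilon$. Let $r(\varepsilon)$ be the least $L$ with $a_L(K)\le\varepsilon$.

**Corollary 3.4 (Minimal Width).** Let $\mathcal X\subset\mathbb R^D$ and $N\ge2k$. With $C_k=1/c(k,1/2)$,
$$\min\{r(C_k\varepsilon),\,N/2\}\ \le\ L^*(\varepsilon)\ \le\ \min\{r(\varepsilon/k),\,2ND+1\}.$$
On $\mathcal X=[0,1]^D$, the following hold with absolute constants $c,C>0$.

- For $K(x,y)=\cos(\pi x^\top y)$, every width $L\le\min\{N/2,\,2^{D-1}-1\}$ has error at least $c$.
- For $K(x,y)=e^{-\|x-y\|_2^2}$ and $e^{-D/16}\le\varepsilon\le c$,
$$\min\Big\{\frac N2,\ \frac{cD}{\varepsilon^2\log(1/\varepsilon)}\Big\}\le L^*(\varepsilon)\le\frac{CD\log(D/\varepsilon)}{\varepsilon^2}.$$

**Tightness.** Theorem 3.3 cannot reach $L=N$. On $[0,1]$, power sums give $E_{N,N}(f_K)=0$ for every kernel, whatever its rank. The same happens in any dimension for kernels that depend on one coordinate. The error term of Theorem 3.1 is also necessary.

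**Proposition 3.5.** For $1\le L\le N$, there are a stable $f$ on $[0,1]^N$ and encoders $\phi_\Lambda$ of width $L$ with $\operatorname{osc}_{\phi_\Lambda}(f)\to0$ as $\Lambda\to\infty$. For every fixed $C$, the best error of a $C$-Lipschitz function of their mean embedding has limit inferior at least $L/(2N)$.

**Importance of Continuity.** On a finite alphabet, encoding the $j$-th symbol by $(N+1)^j$ gives an injective embedding of width one. A discontinuous encoder can do the same with small cells of a cube. A continuous encoder can do it away from the cell boundaries, which suffices for small mean-square error under a fixed distribution. Our lower bounds therefore need continuity, a connected feature space and uniform error.

**Comparison with Prior Results.** Wagstaff et al. (2022) and Syed et al. (2026) also use antipodal arguments. They obtain some collision between two designed families of sets, and then choose a target that separates these families. Theorem 3.1 places a collision near any prescribed near collision, so the target can be given in advance. Zweig & Bruna (2022) work in $L^2$ and obtain bounds far above $N$, under their analyticity assumption. Theorem 3.3 shows how far a rank bound extends without it.

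## 4 Proof Sketch

The argument has three steps. Complete proofs are in Appendices B–D.

1. Sums of elements of $A_\phi$ realize every convex combination exactly, at a cost of $L-1$ additional summands.
2. We remove a few elements from two nearly colliding sets, and use the free places to cancel the remaining difference.
3. We append a test function to the encoder and apply step 1. This shows that every sum determined by $\Phi$ is close to a linear function of $\Phi$.

### 4.1 Convexification

Write $A=A_\phi$, and let $A^{+m}$ be the set of sums of $m$ elements of $A$, with $A^{+0}=\{0\}$. Equivalently,
$$A^{+m}=\{\Phi(U)-\Phi(W):U,W\in\mathcal X^m\}.$$
These sets are compact, and they increase with $m$ because $0\in A$.

**Lemma 4.1 (Halving).** If $v\in A^{+m}$, then $v/2\in A^{+\lfloor(m+L)/2\rfloor}$.

To prove it, we join the $m$ pairs by paths and split these paths fairly with $L$ cuts. This is necklace bisection (Hobby & Rice, 1965; Alon & West, 1986). On repetition, the cost of all earlier cuts is halved too, so the total cost stays below $L$. Burago (1992) used this mechanism to compare a periodic metric with its stable norm.

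**Lemma 4.2 (Exact Convexification).** Let $n\ge0$ be an integer. Every $v\in V_\phi$ with $\|v\|_\phi\le n$ lies in $A^{+(n+L-1)}$.

### 4.2 Collisions

Lemma 4.2 creates a collision by adding elements. To keep the size $N$, we must first remove elements without increasing the discrepancy too much. A standard vertex argument does this.

**Lemma 4.3 (Balanced Removal).** Let $w_1,\dots,w_N\in\mathbb R^L$, and let $0\le r\le N$ be an integer. There is $u\in[0,1]^N$ such that
$$\sum_iu_i=N-r,\qquad\sum_iu_iw_i=\Big(1-\frac rN\Big)\sum_iw_i,$$
and the coordinates of $u$ in $(0,1)$ add up to an integer $q\le L$.

For stable $f$, the resulting collision bounds $|f(X)-f(Y)|$ by twice the latent distance between the means, plus a constant. A Lipschitz extension formula then gives $\tilde\rho$.

### 4.3 Rank

**Lemma 4.4 (Determined Sums Are Linear).** Let $g:\mathcal X\to\mathbb R$ be continuous and $n>L$. Suppose that
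$$\Big|\sum_{u\in U}g(u)-\sum_{w\in W}g(w)\Big|\le\delta$$
for all colliding $U,W\in\mathcal X^n$. Then $\operatorname{dist}(g,S_\phi)\le\dfrac{\delta}{2(n-L)}$.

A collision persists when the same elements are appended to both sets. By appending many copies of chosen points and taking finite differences, we isolate a slice of $K$ from $f_K$. Lemma 4.4 then places that slice near $S_\phi$.

## 5 Extensions

**Permutation Equivariance.** Let $K:\mathcal X^2\to\mathbb R$ be continuous, not necessarily symmetric, and consider the layer
$$f(X)_j=\frac1N\sum_iK(x^{(i)},x^{(j)}).$$
Let $E^{\rm eq}_{N,L}(K)$ be its optimal uniform approximation error by layers $\rho(x^{(j)},\Phi(X))$ of width $L$. Here the constant is asymptotically exact.

**Theorem 5.1 (Extension to Equivariance).** For $L\le N-2$,
$$\Big(1-\frac{L+1}N\Big)a_L(K)\le E^{\rm eq}_{N,L}(K)\le a_L(K).$$

The upper bound uses a decoder that is affine in the pooled vector, as in unnormalized linear attention. Nonlinear decoders improve on it by a relative amount of at most $(L+1)/N$.

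**Several Pooling Layers.** A *pooling network of depth $T$* computes
$$z_t=\sum_i\phi_t(x^{(i)};z_1,\dots,z_{t-1})\in\mathbb R^{L_t},\qquad t=1,\dots,T,$$
and returns $\rho(z_1,\dots,z_T)$. Its total width is $L=\sum_tL_t$. We require continuity only in the element $x$. The model includes stacked equivariant DeepSets layers, attention through inducing points (Lee et al., 2019), and discontinuous routing based on pooled values.

A *$(T,L,\tau)$ query algorithm* works deterministically in $T$ adaptive rounds. In each round it chooses at most $L$ continuous functions $\mathcal X\to[-1,1]$. It receives their means on $X$, each with an adversarial error of at most $\tau$. These are statistical queries in the sense of Kearns (1998).

**Theorem 5.2 (Extension to Depth).** Suppose that a pooling network of depth $T$ and total width $L$ approximates a stable $f$ with uniform error $\varepsilon$. For every $\tau>0$, some $(T,L,\tau)$ query algorithm approximates $f$ with uniform error at most
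$$\varepsilon+(3L)^{T+1}\,(T\tau+1/N).$$

The exponent must grow with the depth.

**Proposition 5.3.** Let $\mathcal X=[0,1]^D$, $T\ge2$ and $B=\lceil(ND+1)^{1/(T-1)}\rceil$. With discontinuous routing, pooling networks of depth $T$ and total width $(T-1)B+1$ uniformly approximate every continuous set function. Consequently, $(3L)^{T+1}$ in Theorem 5.2 cannot be replaced by $C_TL^p$ with $p<T-1$.

In particular, total width $O(\log(ND))$ is universal at logarithmic depth if such routing is allowed.

## 6 Conclusion

When $L\ll N$, continuity of the encoder already prevents DeepSets from exploiting unlimited precision on stable functions. Their decoders can be made Lipschitz, and the optimal error of a pooling function is given by a linear approximation problem that does not involve $N$. Power sums show that this behavior can end exactly at $L=N$.

**Limitations.** For $D>1$, we do not determine the error of a given function when $N\le L\le2ND$. Corollary 3.4 accordingly leaves a factor of order $D$ for kernels of large rank. We bound the Lipschitz constant of the decoder, but not the size of a network computing it. Theorem 3.1(2) does not cover targets such as the maximum, which one element can change greatly. We do not know whether Theorem 5.2 improves when routing is continuous.

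## A Other Related Work

Zweig & Bruna (2021) and Bueno & Hylton (2021) treat set networks as functions of measures, with one network serving all set sizes. Our encoders may be tailored to a single $N$, and the passage to measures is a conclusion. Communication lower bounds for neural architectures, such as those of Sanford et al. (2023), usually assume bounded precision. Corollary 3.2 removes this assumption for narrow DeepSets and stable targets.

The Shapley–Folkman lemma (Starr, 1969) says that long Minkowski sums are approximately convex, and Lemma 4.3 is the usual argument behind it. Approximate convexity is not enough against an unrestricted decoder. Seymour & Zaslavsky (1984) realize means exactly, with a number of points that depends on the functions being averaged. The bound in Lemma 4.2 depends only on the dimension, and its proof adapts the halving argument of Burago (1992).

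Lemma 4.4 is a quantitative relative of the Pitman–Koopman–Darmois theorem on sufficient statistics; see Barndorff-Nielsen & Pedersen (1968). Lemma E.1 is a quantitative form, for paths, of the fact that sums of continua have interior points (Banakh et al., 2019). Proposition 5.3 adapts to sum pooling the search over partitions of Krieg et al. (2024).

## B Proofs of the Lemmas

**Proof of Lemma 4.1.** Assume $m\ge1$, and write $v=\sum_{i=1}^m v_i$ with $v_i=\phi(x_i)-\phi(y_i)$. Choose paths $p_i:[0,1]\to\mathcal X$ from $y_i$ to $x_i$. Define a continuous curve $\xi:[0,m]\to\mathbb R^L$ from $0$ to $v$ by
$$\xi(i-1+s)=\sum_{j<i}v_j+\phi(p_i(s))-\phi(y_i),\qquad s\in[0,1].$$
For a unit vector $(s_0,\dots,s_L)\in\mathbb R^{L+1}$, put $t_j=m\sum_{i<j}s_i^2$ for $0\le j\le L+1$, and let
$$G(s_0,\dots,s_L)=\sum_{j=0}^L\operatorname{sign}(s_j)\big(\xi(t_{j+1})-\xi(t_j)\big).$$
The map $G$ is odd. It is continuous because the $j$-th increment tends to zero with $s_j$. By the Borsuk–Ulam theorem, it has a zero.

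At this zero, cut $[0,m]$ at $t_1,\dots,t_L$ and at the integers. There are at most $m+L$ pieces of positive length. Each lies within one path, so the increment of $\xi$ over it belongs to $A$. Each also inherits the sign of some $s_j$.

All increments add up to $v$, and their signed sum is zero. So the increments of either sign add up to $v/2$. One of the two signs occurs on at most $\lfloor(m+L)/2\rfloor$ pieces. ∎

**Proof of Lemma 4.2.** Write $v=\sum_i\lambda_iw_i$, a finite sum with $w_i\in A$, $\lambda_i\ge0$ and $\sum_i\lambda_i\le n$. For an integer $s\ge1$, put
$$v_s=2^{-s}\sum_i\lfloor2^s\lambda_i\rfloor w_i.$$
Then $2^sv_s\in A^{+2^sn}$. Applying Lemma 4.1 $s$ times gives $v_s\in A^{+m}$ for an integer
$$m\le n+L(1-2^{-s})<n+L.$$
Thus every $v_s$ lies in the compact set $A^{+(n+L-1)}$, and so does the limit $v$. ∎

**Proof of Lemma 4.3.** The stated equations cut out a polytope in $[0,1]^N$. It contains the constant vector $1-r/N$, so it has a vertex $u$. There are $L+1$ equations, so at most $L+1$ coordinates of $u$ lie in $(0,1)$. Their sum is less than $L+1$, and it is an integer because $N-r$ is. ∎

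**Proof of Lemma 4.4.** Let $d=\operatorname{dist}(g,S_\phi)$, and assume $d>0$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates $S_\phi$ and integrates $g$ to $d$. It annihilates constants, so it equals $(\mu-\nu)/2$ for probability measures $\mu,\nu$.

Consider the encoder $\psi=(\phi,g)$ of width $L+1$. We have
$$(0,2d)=\iint\big(\psi(x)-\psi(y)\big)\,d\mu(x)\,d\nu(y),$$
so this vector lies in the compact convex hull of $A_\psi$. Lemma 4.2, for width $L+1$, gives $(n-L)(0,2d)\in A_\psi^{+n}$. Hence there are colliding $U,W\in\mathcal X^n$ whose $g$-sums differ by $2d(n-L)$. By hypothesis, this is at most $\delta$. ∎

## C Proofs for the Decoder

**Proof of Theorem 3.1.** *Part 1.* Put $w_i=\phi(x^{(i)})-\phi(y^{(i)})$ and $m=\|\sum_iw_i\|_\phi$. If $N\le m+2L$, take $X'=Y'=X$.

Otherwise, apply Lemma 4.3 with $r=\lceil m\rceil+L-1$. The set $I=\{i:u_i=1\}$ has $N-r-q$ elements, and
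$$\sum_{i\in I}w_i=\Big(1-\frac rN\Big)\sum_iw_i-\sum_{0<u_i<1}u_iw_i.$$
This vector has norm at most $\lceil m\rceil+q$. By Lemma 4.2, its negative equals $\Phi(U)-\Phi(W)$ for sets $U,W$ of size $\lceil m\rceil+q+L-1=r+q$. Define
$$X'=\{x^{(i)}\}_{i\in I}\cup U,\qquad Y'=\{y^{(i)}\}_{i\in I}\cup W.$$
These sets have size $N$ and collide. Each was obtained by at most $r+q\le m+2L$ edits.

*Part 2.* Put $\eta=\varepsilon+2L/N$. The sets of part 1 satisfy $|f(X')-f(Y')|\le2\varepsilon$. By stability,
$$|f(X)-f(Y)|\le2\eta+2\|\bar\Phi(X)-\bar\Phi(Y)\|_\phi. \tag{4}$$
A stable function is bounded, so we may use McShane's formula
$$\tilde\rho(z)=\eta+\inf_{Y\in\mathcal X^N}\big\{f(Y)+2\|z-\bar\Phi(Y)\|_\phi\big\}. \tag{5}$$
This function is 2-Lipschitz. Taking $Y=X$ gives $\tilde\rho(\bar\Phi(X))\le f(X)+\eta$. Inequality (4) gives $\tilde\rho(\bar\Phi(X))\ge f(X)-\eta$. ∎

**Remark C.1.** Let $f$ be any continuous function, and let $\eta>\operatorname{osc}_\phi(f)/2$. The pairs with $|f(X)-f(Y)|\ge2\eta$ form a compact set containing no collision. So (4) holds with a sufficiently large constant in front of the norm. Formula (5), with that constant, gives a continuous decoder of error at most $\eta$.

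**Proof of Corollary 3.2.** By the usual volume argument, the unit ball of $V_\phi$ has a $\delta/2$-net of size at most $(1+4/\delta)^L$. Translate the net by $\phi(x_0)$. Each part sends the net point closest to its mean embedding. The average of these points, weighted by the sizes of the parts, is within $\delta/2$ of $\bar\Phi(X)$. Applying $\tilde\rho$ proves the first claim.

Next, let $S$ consist of $n$ independent draws from a finitely supported $\mu$. For independent $x,x'\sim\mu$, inequality (2) gives
$$\mathbb E\Big\|\bar\Phi(S)-\int\phi\,d\mu\Big\|_\phi^2\le\frac1{2n}\,\mathbb E|\phi(x)-\phi(x')|^2\le\frac L{2n}.$$
Therefore $\mathbb E|\tilde\rho(\bar\Phi(S))-\tilde\rho(\int\phi\,d\mu)|\le\sqrt{2L/n}$. The second claim follows with $\mu=\mu_X$. For the third, take $\mu=\mu_Z$ and $n=N$, and use $|f(S)-\tilde\rho(\bar\Phi(S))|\le\eta$. ∎

**Proof of Proposition 3.5.** Let $Nf(X)$ be the sum of the $L$ largest elements of $X$. Then $f$ is stable. Put $u(x)=e^{\Lambda(x-1)}$ and $\phi_\Lambda=(u,u^2,\dots,u^L)$.

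By Newton's identities, the pooled vector determines the elementary symmetric polynomial $e_L$ of the numbers $u(x^{(i)})$. This is a sum of at most $2^N$ positive terms, of which the largest is $e^{\Lambda(Nf(X)-L)}$. So $(L+\Lambda^{-1}\log e_L)/N$ is within $1/\Lambda$ of $f(X)$.

For $\Lambda\ge1$, the range of $u$ contains $[1/e,1]$. Hence the latent unit ball contains a neighborhood of zero in $\mathbb R^L$ that is independent of $\Lambda$. For fixed $b<1$, both $\phi_\Lambda(0)$ and $\phi_\Lambda(b)$ tend to zero, so their latent distance does too. The values of $f$ on the constant sets at $0$ and at $b$ differ by $bL/N$. A $C$-Lipschitz decoder therefore errs by at least $bL/(2N)-o(1)$. Let $b\to1$. ∎

## D Proofs for Pooling Functions

**Proof of Theorem 3.3.** *Upper bound.* Let $X,Y$ collide, and put $\mu=\mu_X$, $\nu=\mu_Y$. The measure $\mu-\nu$ annihilates $S_\phi$ and has total variation at most two. So it integrates every slice of $K$ to at most $2d_\phi(K)$ in absolute value. Replacing $\mu$ by $\nu$ in one factor of $\mu^{\otimes k}$ at a time gives
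$$\operatorname{osc}_\phi(f_K)\le2k\,d_\phi(K). \tag{6}$$

*Lower bound.* We prove by induction on $k$ that
$$d_\phi(K)\le H_k\operatorname{osc}_\phi(f_K)$$
for every encoder of width $L$, where $H_k$ depends only on $k$ and $\gamma$. The theorem follows with $c(k,\gamma)=1/(2H_k)$. Write $\delta=\operatorname{osc}_\phi(f_K)$. For $k=1$, Lemma 4.4 with $n=N$ gives $H_1=1/(2\gamma)$.

Let $k\ge2$. Write $[x]$ for the point mass at $x$, and put $\sigma_x=[x]-[x_0]$. For $0\le j\le k$, define the continuous symmetric kernel
$$K_j(x_1,\dots,x_j)=\big\langle K,\ \sigma_{x_1}\otimes\dots\otimes\sigma_{x_j}\otimes[x_0]^{\otimes(k-j)}\big\rangle.$$
Expanding $[x_i]=[x_0]+\sigma_{x_i}$ gives
$$K(x_1,\dots,x_k)=\sum_{I\subseteq\{1,\dots,k\}}K_{|I|}(x_I). \tag{7}$$

We first bound $d_\phi(K_k)$. Put $m=\lfloor(N-L)/k\rfloor$ and $n=N-(k-1)m$. Since $N-L\ge\gamma N\ge k$, we have $m\ge\gamma N/(2k)$ and $n-L\ge m$.

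Fix $y=(y_1,\dots,y_{k-1})$. For $U\in\mathcal X^n$ and $J\subseteq\{1,\dots,k-1\}$, form $U_J\in\mathcal X^N$ by appending $m$ copies of $y_j$ for each $j\in J$, and $m$ copies of $x_0$ for each $j\notin J$. Then
$$N\mu_{U_J}=\beta_U+m\sum_{j\in J}\sigma_{y_j},\qquad\beta_U=\sum_{u\in U}[u]+(k-1)m[x_0].$$
Expand $N^kf_K(U_J)=\langle K,(N\mu_{U_J})^{\otimes k}\rangle$, and sum over $J$ with signs $(-1)^{k-1-|J|}$. Only the terms containing every $\sigma_{y_j}$ survive. Those in which one $\sigma_{y_j}$ is repeated do not depend on $U$. The others add up to
$$k!\,m^{k-1}\big\langle K,\ \beta_U\otimes\sigma_{y_1}\otimes\dots\otimes\sigma_{y_{k-1}}\big\rangle.$$
If $U$ and $W$ collide, then so do $U_J$ and $W_J$ for every $J$. Subtracting their signed sums gives
$$k!\,m^{k-1}\Big|\sum_{u\in U}K_k(u,y)-\sum_{w\in W}K_k(w,y)\Big|\le2^{k-1}N^k\delta.$$
By Lemma 4.4,
$$d_\phi(K_k)\le\frac{2^{k-2}N^k}{k!\,m^k}\,\delta\le B_k\delta,\qquad B_k=\frac{2^{k-2}(2k/\gamma)^k}{k!}.$$

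For the remaining terms, define a symmetric kernel of order $k-1$ by
$$K'(x_1,\dots,x_{k-1})=\sum_{I\subseteq\{1,\dots,k-1\}}\frac k{k-|I|}\,K_{|I|}(x_I).$$
Let $x_{-i}$ denote $(x_1,\dots,x_k)$ with its $i$-th entry omitted. Each proper subset $I$ of $\{1,\dots,k\}$ misses $k-|I|$ indices, so (7) becomes
$$K(x)=K_k(x)+\frac1k\sum_{i=1}^kK'(x_{-i}).$$
It follows that $f_K=f_{K_k}+f_{K'}$ and $d_\phi(K)\le d_\phi(K_k)+d_\phi(K')$. Applying (6) to $K_k$ gives $\operatorname{osc}_\phi(f_{K'})\le(1+2kB_k)\delta$. The induction hypothesis for $K'$ now proves the claim, with
$$H_k=B_k+(1+2kB_k)H_{k-1}.\qquad∎$$

**Proof of Corollary 3.4.** There is a continuous encoder $\mathbb R^D\to\mathbb R^{2ND+1}$ whose sum is injective on sets of size $N$ (Amir et al., 2023). Together with Theorem 3.3 for $\gamma=1/2$, this gives the general inequality.

For the examples, restrict $K$ to a finite subset of $\mathcal X$. For any $a>a_L(K)$, the resulting matrix is entrywise within $a$ of a matrix of rank at most $L+1$.

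On $\{0,1\}^D$, the cosine kernel is a Hadamard matrix, whose $2^D$ singular values all equal $2^{D/2}$. The Eckart–Young theorem gives $a_L(K)^2\ge1-(L+1)2^{-D}$. This is at least $1/2$ in the stated range.

For the Gaussian kernel, we use two published facts.

- There is a continuous map $z:[0,1]^D\to\mathbb R^r$ with $r=O(D\varepsilon^{-2}\log(D/\varepsilon))$ and $|K(x,y)-z(x)^\top z(y)|\le\varepsilon/2$ everywhere (Rahimi & Recht, 2007).
- If an $m\times m$ matrix is entrywise within $\theta$ of the identity, where $m^{-1/2}\le\theta<1/4$, then its rank is $\Omega\big(\log m/(\theta^2\log(1/\theta))\big)$ (Alon, 2009).

The first gives the upper bound. For the lower bound, the Gilbert–Varshamov argument gives $m\ge e^{D/8}$ points of $\{0,1\}^D$ at pairwise Hamming distance at least $D/4$. Their kernel matrix is within $e^{-D/4}\le\varepsilon$ of the identity. If $a_L(K)\le C_2\varepsilon$, the second fact applies to a matrix of rank at most $L+1$, with $\theta=(C_2+2)\varepsilon$. ∎

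## E Proofs for the Extensions

**Proof of Theorem 5.1.** For each $y$, let $c_0(y)+c(y)^\top\phi$ be a best approximation to $K(\cdot,y)$ in $S_\phi$. The decoder $\rho(y,z)=c_0(y)+c(y)^\top z/N$ has error at most $d_\phi(K)$. This gives the upper bound.

Conversely, suppose that $\phi$ and $\rho$ have error $\varepsilon$. If $U,W\in\mathcal X^{N-1}$ collide, the layer has the same output at $y$ on $U\cup\{y\}$ and on $W\cup\{y\}$. So the sums of $K(\cdot,y)$ over $U$ and $W$ differ by at most $2\varepsilon N$. Lemma 4.4 gives $d_\phi(K)\le\varepsilon N/(N-1-L)$. ∎

In a deep network, later encoders depend on earlier pooled values. We must therefore reach a prescribed value by editing a single set.

Let $\psi$ be an encoder of width at most $L$, with sum $\Psi$ and $d=\dim V_\psi$. Choose a basis $e_j=\psi(b_j)-\psi(a_j)$, $1\le j\le d$, of $V_\psi$ that has maximal volume among bases in $A_\psi$. By Cramer's rule, all elements of $A_\psi$ have coordinates in $[-1,1]$ in this basis. Thus
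$$\max_j|c_j|\le\Big\|\sum_jc_je_j\Big\|_\psi\le L\max_j|c_j|. \tag{8}$$
In particular, querying the coordinates of $\psi(x)-\psi(x_0)$ with tolerance $\tau$ estimates $\bar\Psi(X)$ within $L\tau$ in the latent norm.

**Lemma E.1 (Reservoir).** For every integer $M\ge L$, there is a set $R$ of size $2LM$ with the following property. For every $v\in V_\psi$ with $\|v\|_\psi\le M-L$, some set $R'$ of the same size satisfies $\Psi(R')=\Psi(R)+v$. We call $R$ a *reservoir of capacity $M$* for $\psi$.

*Proof.* Let $R$ contain $M$ copies of each $a_j$ and each $b_j$, padded with copies of $x_0$. Choose paths $p_j$ from $a_j$ to $b_j$. For $t=n+s$ with $n\in\mathbb Z$ and $0\le s<1$, put
$$\xi_j(t)=ne_j+\psi(p_j(s))-\psi(a_j).$$
This curve is continuous. For $|t|\le M$, we can change $\Psi(R)$ by $\xi_j(t)$ using only the $2M$ elements assigned to the pair $a_j,b_j$. Place $M+n$ of them at $b_j$, one at $p_j(s)$ if $s>0$, and the rest at $a_j$.

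Moreover,
$$\xi_j(t)-te_j=(1-s)\big(\psi(p_j(s))-\psi(a_j)\big)+s\big(\psi(p_j(s))-\psi(b_j)\big)$$
has norm at most one. So for $t\in\mathbb R^d$, the coordinate vector of $\sum_j\xi_j(t_j)$ is $t+P(t)$, where $P$ is continuous and $\|P(t)\|_\infty\le L$.

Let $c$ be the coordinate vector of $v$. By (8), the map $t\mapsto c-P(t)$ sends $[-M,M]^d$ into itself. At a Brouwer fixed point, $\sum_j\xi_j(t_j)=v$. ∎

**Proof of Theorem 5.2.** Put
$$M_T=\lceil2L+2TL\tau N\rceil,\qquad M_{t-1}=3LM_t,\qquad r=2L\sum_{t=1}^TM_t.$$
Then $r\le(3L)^TM_T\le(3L)^{T+1}(1+T\tau N)$, so it suffices to achieve error $\varepsilon+r/N$. If $r>N$, any fixed value of $f$ does this. Assume $r\le N$.

The algorithm maintains an auxiliary set $R$ of size $r$, divided into blocks of sizes $2LM_1,\dots,2LM_T$. Initially, all its elements equal $x_0$. Suppose that $z_1,\dots,z_{t-1}$ have been chosen, and define
$$\psi_t(x)=\big(\phi_1(x),\ \phi_2(x;z_1),\ \dots,\ \phi_t(x;z_1,\dots,z_{t-1})\big).$$
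Write $\Psi_t$ for its sum and $\|\cdot\|_t$ for its latent norm. For $t>1$, the projection $\pi$ that omits the last layer maps $A_{\psi_t}$ onto $A_{\psi_{t-1}}$. Hence $\pi$ does not increase norms, and each vector of $V_{\psi_{t-1}}$ has a lift of the same norm.

Round $t$ has three steps.

1. Replace block $t$ by a reservoir of capacity $M_t$ for $\psi_t$. If $t>1$, this changes $\Psi_{t-1}(R)$ by a vector of norm at most $2LM_t\le M_{t-1}-L$. Cancel the change exactly with the still unused reservoir in block $t-1$.
2. Use at most $L$ queries to obtain $m_t\in\psi_t(x_0)+V_{\psi_t}$ with $\|m_t-\bar\Psi_t(X)\|_t\le L\tau$. Put $\hat m_1=m_1$. For $t>1$, obtain $\hat m_t$ by adding to $m_t$ a lift of $\hat m_{t-1}-\pi m_t$ of the same norm. Then $\pi\hat m_t=\hat m_{t-1}$, and by induction
$$\|\hat m_t-\bar\Psi_t(X)\|_t\le(2t-1)L\tau.$$
3. Define $z_t$ by $(z_1,\dots,z_t)=(N-r)\hat m_t+\Psi_t(R)$. By steps 1 and 2, this agrees with the earlier choices of $z_1,\dots,z_{t-1}$.

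The algorithm returns $\rho(z)$, where $z=(z_1,\dots,z_T)$.

To bound its error, apply Lemma 4.3 to $w_i=\psi_T(x^{(i)})$. Round $q$ of the fractional coordinates of $u$ up, and the others down. This selects a subset $X^-\subseteq X$ of size $N-r$. The changes in the coefficients sum to zero, and the positive changes total at most $q$. Therefore
$$\|\Psi_T(X^-)-(N-r)\bar\Psi_T(X)\|_T\le q\le L,$$
and
$$\|z-\Psi_T(X^-\cup R)\|_T\le L+(2T-1)L\tau N\le M_T-L.$$
The unused reservoir in block $T$ now gives a set $X'\supseteq X^-$ of size $N$ with $\Psi_T(X')=z$. By induction on the layers, the original network computes exactly $z_1,\dots,z_T$ on $X'$. Thus $|\rho(z)-f(X')|\le\varepsilon$, while stability gives $|f(X')-f(X)|\le r/N$. ∎

**Proof of Proposition 5.3.** Fix $\delta>0$, and put $J=B^{T-1}>ND$. Choose disjoint finite sets $Q_1,\dots,Q_J\subset(0,1)$, each cutting $[0,1]$ into intervals of length at most $\delta$. Choose continuous functions $w_j:[0,1]\to[0,1]$ with disjoint supports, such that $w_j=1$ on a union $U_j$ of small open intervals around the points of $Q_j$. The pooled values
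$$m_j=\sum_{i=1}^N\sum_{l=1}^Dw_j(x^{(i)}_l)$$
are nonnegative and add up to at most $ND$.

Start with all $J$ indices. In each of the first $T-1$ layers, split the remaining indices into $B$ equal groups, pool the total of each group, and keep a group of least total. This ends at an index $j$ with $m_j\le ND/J<1$. Hence no entry of $X$ lies in $U_j$.

The set $([0,1]\setminus U_j)^D$ is a finite union of disjoint closed boxes of side at most $\delta$. The last layer pools a continuous function equal to $(N+1)^s$ on the $s$-th box. Its sum determines the number of elements in every box. The decoder evaluates $f$ at the box centers, with these multiplicities. By uniform continuity, the error tends to zero with $\delta$.

For the last claim, take $D=1$, $N$ even, $\tau=1/N$, and $f=f_{K_M}/2$ with $K_M$ as in (3). This function is stable. By the construction above, it can be approximated arbitrarily well with $L=O_T(N^{1/(T-1)})$, for every $M$.

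Run any $(T,L,\tau)$ query algorithm on the constant sets at $0,1/M,\dots,1$, rounding the answers to multiples of $\tau$. The number of possible answer sequences is bounded independently of $M$. For large $M$, two distinct points $x,y$ therefore give the same sequence. That sequence is also valid for the set with $N/2$ copies of each point. The function $f$ equals $1/2$ on the constant sets and $1/4$ on the mixed set, so the algorithm has error at least $1/8$. On the other hand, $C_TL^p(T+1)/N\to0$ as $N\to\infty$ whenever $p<T-1$. ∎
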